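# Removing the Clock from Finite-Horizon Safety and Reachability Controllers of Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what a discrete-time stochastic control system loses when its controller cannot read the time. Suppose that, from a given initial state, a time-dependent Markov policy avoids or reaches a set over a horizon $N$ with failure probability at most $\varepsilon$. We show that a deterministic stationary policy meets the same deadline with failure probability $O(\log^2N/\log(1/\varepsilon))$. The constant is absolute, and the dynamics need only be measurable. Our approach decomposes a time-varying control barrier certificate into logarithmically many time scales and then merges the corresponding feedback laws. It extends to safety and co-safety formulas over finite traces, with the specification automaton as the only memory. Finite examples show that the bound is optimal up to the factor $O(\log^2N)$ for $2^{-N/9}\le\varepsilon\le1/2$. They also show that no bound $\varepsilon\le N^{-c}$ with fixed $c$ makes the worst-case stationary failure probability vanish.

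## 1. Introduction

Stochastic systems are often required to satisfy a specification with high probability over a finite horizon. Optimal policies for such problems come from dynamic programming and depend on time [1]. Barrier certificates replace the recursion by a single functional inequality [7, 12, 13].

Jagtap, Soudjani and Zamani [6] use such certificates to synthesize controllers for linear temporal logic over finite traces (LTL$_F$). They attach one stationary feedback law to each location of a switching automaton, and they name stationarity as a limitation of their method. In their room temperature example, the stationary policy fails with probability between $3.6\times10^{-4}$ and $5.5\times10^{-4}$, while a time-dependent policy fails with probability below $1.6\times10^{-7}$. This comparison mixes a loss due to the certificate with a loss due to the missing clock. We ask how large the second loss can be.

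Several works show that a clock helps. Time-varying certificates give tighter bounds than time-invariant ones on benchmarks [9, 10]. Chatterjee and Ibsen-Jensen [3] determine the counter size needed for near-optimal finite-horizon reachability in terms of the number of states. Omidi et al. [11] separate Markov from stationary policies for reachability under a safety constraint. In the other direction, Ashkenazi-Golan et al. [2] study optimality of stationary policies in a fixed finite system as the horizon grows.

These results do not bound the stationary failure probability in terms of $N$ and $\varepsilon$ alone. The only such bound we know comes from the classical fact that exponential criteria admit stationary policies [4, 5]. For safety it equals $2\varepsilon^{1/N}$ (Remark 4.2), which is informative only when $\varepsilon<2^{-N}$.

We prove the bound
$$\frac{12\,(\lceil\log_2N\rceil+1)^2}{\log_2(1/\varepsilon)}$$
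for both safety and reachability (Theorem 5.3). The stationary failure probability therefore vanishes once $\log(1/\varepsilon)\gg\log^2N$, whereas discounting needs $\log(1/\varepsilon)\gg N$. For a given initial distribution, one deterministic stationary policy suffices. For a guarantee over a whole initial region, the policy is drawn at random once, before the run, and this draw cannot be avoided in general.

We also prove a worst-case lower bound of $1/(16\log_2(1/\varepsilon))$ for $2^{-N/9}\le\varepsilon\le1/2$, and show that $\log(1/\varepsilon)=O(\log N)$ is not enough for vanishing failure probability (Corollary 6.2). We do not close the gap between $\log N$ and $\log^2N$.

The proof uses the supermartingale inequality [7], exponential criteria [5] and policy improvement [4]. It selects a threshold by a telescoping argument, in the spirit of region growing [8]. To our knowledge, the merging procedure of Section 5 and the resulting bounds are new.

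Section 2 states the problem, and Section 3 introduces the certificates. Section 4 decomposes a certificate into time scales, and Section 5 combines the scales into one policy. Section 6 gives the lower bounds, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notations

All sets and maps are assumed measurable. For a stochastic kernel $P$ and a function $W\ge0$, we write $PW(x)=\int W(y)\,P(x,dy)$. The minimum of the empty set is $\infty$.

### 2.2. Discrete-time stochastic control systems

As in [6], a system $\mathfrak S=(X,V_{\mathsf w},U,w,f)$ has Borel state and input sets $X$ and $U$, an i.i.d. noise sequence $w$ with values in $V_{\mathsf w}$, and dynamics
$$x(t+1)=f(x(t),u(t),w(t)).$$
Every finite Markov decision process has this form.

A *Markov* policy applies $u(t)=u_t(x(t))$. It is *stationary* if $u_t$ does not depend on $t$. A *randomized stationary* policy draws a fresh input at each step from a distribution that depends only on the current state.

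### 2.3. Problem formulation

Fix a set $E\subseteq X$ and an integer $N\ge2$, and let $\tau=\min\{t\ge0\mid x(t)\in E\}$. We consider two tasks:

- *avoidance*, which fails if $\tau<N$;
- *reachability*, which fails if $\tau>N$, including the case $\tau=\infty$.

The *risk* of a policy is the probability that the task fails.

**Problem 2.1.** Given a Markov policy with risk at most $\varepsilon$, find a stationary policy for the same task whose risk is bounded in terms of $N$ and $\varepsilon$ only.

The next example shows the difficulty and is used throughout the paper.

**Example 1.** A *ladder* has $R\ge2$ rungs $0,\dots,R-1$ and an integer time unit $d\ge1$, with $(2R+1)d\le N$. All delays below are realized by chains of states.

- From the entrance, the state moves to a uniformly random rung $j$ in $e_j$ steps. Here $e_j=(2j+1)d$ for avoidance and $e_j=d$ for reachability.
- The input *go* takes $d$ steps. With probability $1/2$ it climbs to the next rung, and otherwise it leaves the ladder. From the top rung it always leaves.
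- On a rung $j\ge1$, the input *stop* leads to $E$. This takes exactly $N-e_j$ steps for avoidance and $N+1-2d$ steps for reachability. On rung $0$, *stop* acts as *go*.

If the ladder is entered at a time $t_0<d$, then
$$\textit{stop succeeds on an arrival rung } j\ge1 \textit{ and fails on every rung reached by climbing.}\tag{2.1}$$
Indeed, for avoidance, a direct arrival at rung $j$ occurs at time at least $e_j$, and a climber comes at time at most $t_0+e_j-d<e_j$. For reachability, a direct arrival occurs by time $2d-1$, and a climber comes at time at least $2d$. In both cases, a trajectory that never stops leaves the ladder before time $(2R+1)d$.

For now take $d=1$ and $t_0=0$. Declare the task lost if the ladder is left from a rung $j\ge(R-1)/2$, and won if it is left from a lower rung. These two outcomes are absorbing states, placed inside or outside $E$ according to the task.

With a clock, the controller stops on arrival whenever it can, and its risk is at most $2^{-(R-1)/2}$. A stationary controller cannot tell arrivals from climbers. If $j\ge1$ is its lowest stopping rung, it fails whenever the state arrives at $j-1$ and climbs, which has probability $1/(2R)$. If it never stops, its risk is at least $1/2$.

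## 3. Control Barrier Certificates

We describe the given policy by a time-varying certificate, as in [9, 10].

**Definition 3.1.** A *time-varying control barrier certificate* consists of functions $v_0,\dots,v_N:X\to[0,\infty)$ and feedback laws $u_0,\dots,u_{N-1}$ such that
$$\mathbb E\big[v_{k+1}(f(x,u_k(x),w))\big]\le v_k(x),\qquad k<N,\quad x\notin E.$$
For avoidance, we also require $v_N=0$, and $v_k\ge1$ on $E$ for $k<N$. For reachability, we require $v_N\ge1$ outside $E$.

Every Markov policy provides such a certificate, with $v_k(x)$ its risk when started from $x$ at time $k$. A certificate $B$ of [6] for the unsafe set $E$, with constant $c$, provides one through $v_k=B+c(N-k)$ for $k<N$. From now on we fix a certificate and $\varepsilon\in(0,1)$, and we put
$$X_a=\{x\in X\mid v_0(x)\le\varepsilon\}.$$

Our stationary policies guess the time from the state. Set $u_N=u_0$. An *index map* $\kappa:X\to\{0,\dots,N\}$ defines the stationary policy $x\mapsto u_{\kappa(x)}(x)$.

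We first remove large jumps of the certificate. Fix $K>1$. For $k<N$ and $x\notin E$, let $P_k(x,\cdot)$ be the law of $y=f(x,u_k(x),w)$ conditioned on $v_{k+1}(y)\le Kv_k(x)$. In the remaining cases, let it be the unconditioned law.

By Markov's inequality, the conditioning event has probability at least $1-1/K$. Conditioning a random variable on an upper bound does not increase its mean. Hence, for $k<N$ and $x\notin E$,
$$P_kv_{k+1}(x)\le v_k(x),\qquad v_{k+1}\le Kv_k(x)\quad P_k(x,\cdot)\text{-almost surely}.\tag{3.1}$$

Let $P_\kappa(x,\cdot)=P_{\kappa(x)}(x,\cdot)$, and let $\mathbb P^\kappa_x$ and $\mathbb E^\kappa_x$ refer to the Markov chain with this kernel. Failure is decided within $N$ steps, and each step differs from the true closed loop by at most $1/K$ in total variation. The true risk of the policy defined by $\kappa$ is therefore at most
$$\mathbb P_x^\kappa\{\text{failure}\}+N/K.\tag{3.2}$$

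To treat both tasks together, we use a *rate* $\alpha$, with $0<\alpha<1$ for avoidance and $\alpha>1$ for reachability. Failure then means $\alpha^\tau>\alpha^N$.

For $S\subseteq X\setminus E$, let $\tau_S$ be the first time in $S\cup E$. Thus $\tau_S=\tau$ means that $S$ is not visited before $E$. When $\tau_S=\infty$, any expression $\alpha^{\tau_S}G(x(\tau_S))$ is read as $0$ for avoidance and as $\infty$ for reachability.

**Definition 3.2.** A function $W:X\to[0,\infty]$ is an *$\alpha$-certificate for $(\kappa,S)$* if $W=1$ on $E$ and
$$\alpha P_\kappa W\le W\quad\text{outside }S\cup E.$$
For reachability, we also require $W\ge1$ everywhere.

The following lemma is the usual supermartingale inequality.

**Lemma 3.3.** *If $W$ is an $\alpha$-certificate for $(\kappa,S)$, then for all $x\in X$ and $c>0$,*
$$\mathbb E^\kappa_x\big[\alpha^{\tau_S}W(x(\tau_S))\big]\le W(x),\qquad \mathbb P^\kappa_x\{\tau_S=\tau,\ \alpha^\tau\ge c\}\le \frac{W(x)}c.$$

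*Proof.* By induction on $t$, the variable $\alpha^{t\wedge\tau_S}W(x(t\wedge\tau_S))$ has mean at most $W(x)$. On $\{\tau_S=\infty\}$ it is nonnegative, and for reachability it tends to $\infty$. Fatou's lemma gives the first inequality. The second follows from Markov's inequality, because $W=1$ on $E$. ∎

## 4. Decomposition into Time Scales

Let $M=\lceil\log_2N\rceil$, and let $n\ge1$ be an integer with
$$(M+1)(3n+M+2)<\log_2(1/\varepsilon).\tag{4.1}$$
Define
$$K=2^{n+M},\qquad \Gamma=4^{n+1},\qquad \beta_r=\varepsilon(K\Gamma)^r.$$
Condition (4.1) says that $\beta_{M+1}<1$. Put $\alpha_0=2^{-n}$ for avoidance and $\alpha_0=2^n$ for reachability, and let $\alpha_{r+1}=\sqrt{\alpha_r}$.

For each *scale* $r\in\{0,\dots,M\}$, set $B_r=1$ on $E$. For $x\notin E$, set
$$B_r(x)=\min\Big\{\alpha_r^{N-k}\Big(1+\frac{v_k(x)}{\beta_r}\Big)\ \Big|\ 0\le k\le N,\ v_k(x)\le\beta_{r+1}\Big\}.\tag{4.2}$$
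Let $k_r(x)$ be the least minimizer, with $k_r(x)=0$ if there is none or if $x\in E$. The *overflow set* of the scale is
$$O_r=\{x\notin E\mid B_r(x)<\infty,\ v_{k_r(x)}(x)>\Gamma\beta_r\}.$$

Formula (4.2) trades time against risk at a fixed exchange rate. A rate far from $1$ protects the deadline, but it may accumulate risk until the state overflows. The next lemma shows that overflowing states have gained enough time to be handled at the next scale.

**Lemma 4.1.** *The following statements hold.*

1. *$B_r$ is an $\alpha_r$-certificate for $(k_r,O_r)$.*
2. *On $O_r$ we have $B_r\ge\Gamma\alpha_r^{N-k_r}$. If $r<M$, then also $2^nB_{r+1}\le\sqrt{B_r}$ on $O_r$.*
3. *On $X_a$ we have $B_0\le2\alpha_0^N$.*

*Proof.* For every $y\in X$ and every $k\le N$ with $v_k(y)\le\beta_{r+1}$,
$$B_r(y)\le\alpha_r^{N-k}\big(1+v_k(y)/\beta_r\big).\tag{4.3}$$
Outside $E$, this is the definition. On $E$, the right-hand side is at least $1$. For reachability this holds because $\alpha_r>1$. For avoidance, $v_k(y)<1$ forces $k=N$. Taking $r=k=0$ in (4.3) proves statement 3.

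For statement 1, note that $B_r\ge1$ in the case of reachability. Let $x\notin O_r\cup E$ with $B_r(x)<\infty$, and put $k=k_r(x)$.

If $k=N$, the task must be avoidance, because $\beta_{r+1}<1$. Then $B_r(x)=1$, while $B_r\le1$ everywhere and $\alpha_r<1$, so the required inequality holds.

If $k<N$, then (3.1) gives $v_{k+1}\le K\Gamma\beta_r=\beta_{r+1}$ almost surely at the next state. By (4.3) and (3.1),
$$\alpha_rP_kB_r(x)\le\alpha_r^{N-k}\big(1+v_k(x)/\beta_r\big)=B_r(x).$$

For statement 2, let $x\in O_r$ and $k=k_r(x)$. The first inequality follows from $v_k(x)>\Gamma\beta_r$. Since $v_k(x)\le\beta_{r+1}$, inequality (4.3) at scale $r+1$ gives
$$2^nB_{r+1}(x)\le2^{n+1}\alpha_{r+1}^{N-k}=\sqrt{\Gamma\alpha_r^{N-k}}\le\sqrt{B_r(x)}.\qquad∎$$

**Remark 4.2.** A single scale gives the discounting bound for avoidance. Use the unconditioned kernels, the rate $\alpha=\varepsilon^{1/N}$ and $B=\min_k\alpha^{N-k}(1+v_k/\varepsilon)$, with no restriction on $v_k$. This minimum equals $1$ on $E$. The computation above makes $B$ an $\alpha$-certificate with $S=\emptyset$, and Lemma 3.3 bounds the risk on $X_a$ by $2\alpha^N/\alpha^{N-1}=2\varepsilon^{1/N}$.

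## 5. Controller Synthesis using Control Barrier Certificates

A controller with memory could move to the next scale at each overflow. A stationary controller cannot remember having done so, and the state may later return to a region where the old feedback law is used. We handle such returns by including the cost of the old law in the new certificate.

### 5.1. Control policy

**Definition 5.1.** A *stage of scale $r$* is a triple $(\kappa,D,W)$ such that

- $D\subseteq O_r$, and $W$ is an $\alpha_r$-certificate for $(\kappa,D)$;
- $W\ge B_r$ on $D$;
- $W\le2\alpha_r^N$ on $X_a$.

Its *error* is $\operatorname{err}_{\kappa,D}(x)=\mathbb P^\kappa_x\{\text{failure},\ \tau_D=\tau\}$.

The error counts only failures that occur without a visit to $D$. Algorithm 1 takes a stage of scale $r<M$ and returns $n$ candidates for the next stage. It charges a multiplicative fee for switching to the new feedback law and halves this fee in each round.

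> **Algorithm 1** (passage to the next scale)
>
> **Require:** a stage $(\kappa,D,W)$ of scale $r<M$.
>
> **Initialize:** $\alpha=\alpha_{r+1}$ and $S_0=D$.
>
> **For** $j=0,\dots,n$:
> 1. Set $G_j=2^{n-j}B_{r+1}$ outside $E$, and $G_j=1$ on $E$.
> 2. Compute $J_j(x)=\mathbb E^\kappa_x\big[\alpha^{\tau_{S_j}}G_j(x(\tau_{S_j}))\big]$.
> 3. Set $S_{j+1}=S_j\cup\{x\mid G_j(x)<J_j(x)\}$.
>
> **Return** the triples $(\kappa_j,D_j,W_j)$ for $j=0,\dots,n-1$, where $\kappa_j=k_{r+1}$ on $S_{j+1}$ and $\kappa_j=\kappa$ elsewhere, $D_j=S_{j+1}\cap O_{r+1}$, and $W_j=\min\{G_j,J_j\}$.

The sets $S_j$ do not meet $E$, since $G_j=J_j=1$ there.

**Lemma 5.2.** *Every triple returned by Algorithm 1 is a stage of scale $r+1$. Moreover, for every $x\in X_a$,*
$$\frac1n\sum_{j=0}^{n-1}\operatorname{err}_{\kappa_j,D_j}(x)\le\operatorname{err}_{\kappa,D}(x)+\frac3n.$$

*Proof.* **Step 1: the certificate property.** We have $J_j=G_j$ on $S_j$. Hence $W_j=G_j$ on $S_{j+1}\cup E$, and $W_j=J_j$ elsewhere. Outside $S_{j+1}\cup E$, the Markov property gives
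$$\alpha P_\kappa W_j\le\alpha P_\kappa J_j=J_j=W_j.\tag{5.1}$$
We also have $W_j\le2^{n-j}B_{r+1}$ everywhere. On $S_{j+1}\setminus O_{r+1}$, Lemma 4.1 therefore gives
$$\alpha P_{k_{r+1}}W_j\le2^{n-j}B_{r+1}=W_j.$$
For reachability, both $G_j$ and $J_j$ are at least $1$. Thus $W_j$ is an $\alpha$-certificate for $(\kappa_j,D_j)$. On $D_j$ we have $W_j=G_j\ge B_{r+1}$.

**Step 2: the initial value.** By Jensen's inequality, $\sqrt W$ is an $\alpha$-certificate for $(\kappa,D)$. On $D$, Lemma 4.1 gives $G_0\le\sqrt{B_r}\le\sqrt W$. On $E$, both functions equal $1$. Lemma 3.3 yields $J_0\le\sqrt W$, so
$$J_0\le\sqrt2\,\alpha^N\quad\text{on }X_a.\tag{5.2}$$

**Step 3: telescoping.** For $j<n$, write $\theta=\tau_{S_{j+1}}$ and
$$Z_j(x)=\mathbb E^\kappa_x\big[\alpha^{\theta}G_j(x(\theta))\,;\ \theta<\tau\big].$$
Passing from $G_j$ to $G_{j+1}$ halves the cost on $S_{j+1}$ and leaves it unchanged on $E$. By (5.1), $W_j$ is also an $\alpha$-certificate for $(\kappa,S_{j+1})$. Lemma 3.3 gives
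$$J_{j+1}(x)+\tfrac12Z_j(x)=\mathbb E^\kappa_x\big[\alpha^\theta G_j(x(\theta))\big]\le W_j(x)\le J_j(x).\tag{5.3}$$
In particular, $W_j\le J_0\le2\alpha^N$ on $X_a$, so each triple is a stage. Summing (5.3) and using (5.2), we obtain
$$\sum_{j=0}^{n-1}Z_j(x)\le2\sqrt2\,\alpha^N,\qquad x\in X_a.\tag{5.4}$$

**Step 4: the error.** The chains defined by $\kappa_j$ and $\kappa$ have the same law up to time $\theta$. Since $D\subseteq S_{j+1}$,
$$\mathbb P^{\kappa_j}_x\{\text{failure},\ \theta=\tau\}=\mathbb P^{\kappa}_x\{\text{failure},\ \theta=\tau\}\le\operatorname{err}_{\kappa,D}(x).$$
On $\{\theta<\tau\}$, apply the strong Markov property at $\theta$, and then Lemma 3.3 for $(\kappa_j,D_j)$ with $c=\alpha^{N-\theta}$. The conditional probability of failing without a visit to $D_j$ is at most
$$\alpha^{\theta-N}W_j(x(\theta))=\alpha^{\theta-N}G_j(x(\theta)).$$
Consequently,
$$\operatorname{err}_{\kappa_j,D_j}(x)\le\operatorname{err}_{\kappa,D}(x)+\alpha^{-N}Z_j(x).\tag{5.5}$$
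Averaging over $j$ and using (5.4) completes the proof. ∎

### 5.2. Computation of probabilities

Applying Algorithm 1 at every scale solves Problem 2.1.

**Theorem 5.3.** *Consider an avoidance or reachability task with deadline $N\ge2$, a time-varying control barrier certificate for it, and $\varepsilon\in(0,1)$. There is a finite list of deterministic stationary policies whose average risk, from every initial state $x$ with $v_0(x)\le\varepsilon$, is at most*
$$\frac{12\,(\lceil\log_2N\rceil+1)^2}{\log_2(1/\varepsilon)}.\tag{5.6}$$
*In particular, for every initial distribution on these states, one policy in the list has risk at most (5.6).*

*Proof.* Put $\ell=\log_2(1/\varepsilon)$ and $H=M+1\ge2$. If $\ell\le12H^2$, any policy will do. Otherwise, let $n=\lceil\ell/(4H)\rceil$. Since $\ell/(4H)>3H\ge H+4$,
$$3n+M+2<\frac{3\ell}{4H}+H+4<\frac\ell H.$$
Thus (4.1) holds. Fix $x\in X_a$.

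By Lemma 4.1, $(k_0,O_0,B_0)$ is a stage of scale $0$. A failure misses the deadline by at least one step, so it implies $\alpha_0^\tau\ge2^n\alpha_0^N$. By Lemma 3.3, the error of this stage is at most $2^{1-n}$.

Apply Algorithm 1 recursively to this stage and to all its descendants. This produces $n^M$ stages $(\kappa,D,W)$ of scale $M$, counted with repetition and independent of $x$. By Lemma 5.2, their average error at $x$ is at most $2^{1-n}+3M/n$.

It remains to bound the failures that do visit $D$ at the last scale. On such a trajectory, put $\theta=\tau_D<\tau$ and $k=k_M(x(\theta))$. For avoidance we have $\theta-k\le N$, and for reachability we have $\theta-k\ge-N$. Since $N\le2^M$, both cases give $\alpha_M^{\theta-k}\ge2^{-n}$. By Lemma 4.1,
$$\alpha_M^{\theta-N}W(x(\theta))\ge\Gamma\alpha_M^{\theta-k}\ge2^{n+2}.$$
By Lemma 3.3, the variable $\alpha_M^{\tau_D-N}W(x(\tau_D))$ has mean at most $2$. These failures therefore have probability at most $2^{-n-1}$.

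Finally, (3.2) adds $N/K\le2^{-n}$. Using $2^{-n}\le1/(2n)$, we find that the average true risk is at most
$$\frac{3M}n+\frac72\,2^{-n}\le\frac{3H}n\le\frac{12H^2}\ell.\qquad∎$$

The guarantees in [6] hold for all states of an initial region. Theorem 5.3 gives a guarantee of this kind if a policy is drawn uniformly from the list before the run, and the probability includes that draw. The running example shows that the draw is needed.

**Example 1 (continued).** Replace the random entrance by $R$ initial states, one for each arrival rung. From each of them, the Markov policy has risk at most $2^{-(R-1)/2}$, and $R$ can be of order $N$.

Consider a randomized stationary policy that stops on rung $j$ with probability $b_j$, where $b_0=0$. If some $b_j\ge1/2$, take the least such $j$. The risk from arrival rung $j-1$ is then at least $1/8$. Otherwise, the risk from the top rung is at least $1/2$. Hence every randomized stationary policy has risk at least $1/8$ from some initial state.

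### 5.3. Temporal logic specifications

Let $\varphi$ be an LTL$_F$ formula, evaluated on the labels of $x(0),\dots,x(N-1)$. Let $\mathcal A_{\neg\varphi}$ be a deterministic finite automaton for its negation, with state set $Q$ and accepting set $F$. Write $q(t)$ for the automaton state after it reads the label of $x(t)$. We call $\varphi$ a *safety* formula if no transition leaves $F$, and a *co-safety* formula if no transition leaves $Q\setminus F$.

**Corollary 5.4.** *Let $\varphi$ be a safety or co-safety formula, let $N\ge3$, and fix an initial state. If a policy $u(t)=u_t(x(t),q(t))$ violates $\varphi$ with probability at most $\varepsilon\in(0,1)$, then some policy $u(t)=\bar u(x(t),q(t))$ violates $\varphi$ with probability at most (5.6).*

*Proof.* Apply Theorem 5.3 to the product system on $X\times Q$. For a safety formula, the task is to avoid $X\times F$ with deadline $N$. For a co-safety formula, it is to reach $X\times(Q\setminus F)$ with deadline $N-1$. ∎

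The resulting controller has one stationary feedback law per automaton state. When $U$ is finite, backward induction shows that the time-dependent policies in the corollary attain the optimum over all history-dependent policies.

### 5.4. Computational complexity

For a fixed initial state $x_0\in X_a$, the whole list need not be built. At each scale, choose $j$ to minimize $J_j(x_0)-J_{j+1}(x_0)$. By (5.2), (5.3) and (5.5), this increases the error by at most $3/n$.

Once the time-varying certificate is given, the construction needs $M(n+1)<\log_2(1/\varepsilon)$ policy evaluations of stopped Markov chains, together with pointwise minimizations. For continuous state sets, we make no claim about the cost of these evaluations.

## 6. Case Studies

We give two families of finite systems. The first shows that the dependence on $\varepsilon$ in Theorem 5.3 is essentially optimal. The second shows that Corollary 5.4 does not hold for all formulas.

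### 6.1. A cascade of ladders

**Theorem 6.1.** *Let $R\ge2$, $m\ge1$ and $N\ge(2R+1)^m$ be integers. For each of the two tasks, there is a finite system with two inputs and a fixed initial state in which some Markov policy has risk at most $2^{-m(R-1)/2}$, while every randomized stationary policy has risk at least $1/(4R)$.*

*Proof.* Place $m$ ladders of Example 1 in series, the $i$th with time unit $d_i=(2R+1)^{i-1}$. The state also stores a *score*, which is the sum of the rungs from which the previous ladders were left. After the last ladder, the task is lost if the score is at least $m(R-1)/2$, and won otherwise.

By induction, ladder $i$ is entered before time $d_i$, so (2.1) applies to it. The last ladder is left before time $N$.

Consider the Markov policy that stops exactly when stopping succeeds. It can fail only if it arrives at rung $0$ of every ladder. The probability that this happens and that the ladders are left from rungs $j_1,\dots,j_m$ is at most $R^{-m}2^{-(j_1+\dots+j_m)}$. There are at most $R^m$ losing vectors, so the risk is at most $2^{-m(R-1)/2}$.

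No state with a choice of input is visited twice. A randomized stationary policy is therefore a mixture of deterministic ones, and it suffices to treat a deterministic one.

Let $A$ be the event that the trajectory enters a ladder in which, for the current score, the policy stops on some rung $j\ge1$. At the first such entrance, take the least such $j$. With conditional probability $1/(2R)$, the state arrives at $j-1$ and climbs. It then fails by (2.1).

Outside $A$, the trajectory agrees, for the same noise, with that of the policy that never stops. The final score of the latter is at least a sum of $m$ independent uniform variables on $\{0,\dots,R-1\}$. By symmetry, it loses with probability at least $1/2$. The risk is therefore at least
$$\frac{\mathbb P(A)}{2R}+\max\Big\{0,\frac12-\mathbb P(A)\Big\}\ge\frac1{4R}.\qquad∎$$

For either task, let $\Psi(N,\varepsilon)$ be the supremum of the optimal stationary risk over all systems and initial states that admit a Markov policy of risk at most $\varepsilon$. The next result holds whether or not stationary policies may randomize.

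**Corollary 6.2.** *For $2^{-N/9}\le\varepsilon\le1/2$,*
$$\frac1{16\log_2(1/\varepsilon)}\le\Psi(N,\varepsilon)\le\frac{12\,(\lceil\log_2N\rceil+1)^2}{\log_2(1/\varepsilon)}.$$
*Moreover, $\liminf_{N\to\infty}\Psi(N,N^{-c})>0$ for every $c>0$.*

*Proof.* The upper bound is Theorem 5.3. For the lower bound, put $\ell=\log_2(1/\varepsilon)\ge1$, $m=1$ and $R=\lceil2\ell\rceil+1$. Then $R\le4\ell$ and $2R+1\le9\ell\le N$, so Theorem 6.1 applies.

For the last claim, fix $R\ge2$ with $R-1\ge4c\log_2(2R+1)$. For $N\ge2R+1$, take $m=\lfloor\log N/\log(2R+1)\rfloor$. Then $m(R-1)/2\ge c\log_2N$, and Theorem 6.1 gives $\Psi(N,N^{-c})\ge1/(4R)$. ∎

### 6.2. A specification with two-sided timing

Let $N\ge4$ and $\varphi=\lozenge p_1\wedge\square\neg p_2$. The system passes through states labeled $p_0$ and reaches a single decision state, also labeled $p_0$, at a time uniform on $\{1,\dots,N-2\}$. There, an input $u\in\{1,\dots,N-2\}$ produces the label $p_1$ after $u$ steps and the label $p_2$ one step later.

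The formula holds exactly when $p_1$ occurs at time $N-1$, and a Markov policy achieves this surely. The minimal automaton, however, is in the same state at every arrival at the decision state. Any policy that depends only on $(x,q)$ therefore succeeds with probability $1/(N-2)$. Thus no analogue of Corollary 5.4 holds for all conjunctions of a safety and a co-safety formula.

## 7. Conclusion

For finite-horizon avoidance and reachability, a time-dependent policy of risk $\varepsilon$ can be converted, for a given initial state, into a stationary policy of risk $O(\log^2N/\log(1/\varepsilon))$. For safety and co-safety formulas, the specification automaton is the only memory needed. The inverse-logarithmic dependence on $\varepsilon$ is unavoidable for $\varepsilon\ge2^{-N/9}$.

Three limitations remain. First, the bound is informative only for $\varepsilon<2^{-12(\lceil\log_2N\rceil+1)^2}$, so it does not improve the numerical examples of [6]. Second, it controls the true risk of the stationary policy, and does not assert that a time-invariant certificate of the form used in [6] proves the same bound. Third, the value of $\log(1/\varepsilon)$ at which the worst-case stationary risk starts to vanish lies between $\log N$ and $\log^2N$, and its exact order is open.
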